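\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}

\title{Solving unbounded convex polynomial vector optimization problems in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

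\begin{document}
\maketitle

\begin{abstract}
To solve an unbounded convex vector optimization problem, one finds the recession cone of the upper image and then approximates the upper image by finitely many feasible points. We show that both phases take polynomial time in the Turing model if the problem is given by polynomials of fixed degree and a polyhedral ordering cone. The recession cone is polyhedral and is computed exactly, without a constraint qualification. For a fixed number of objectives and a given Slater margin, the second phase admits a fully polynomial-time approximation scheme. No starting point and no bound on solutions or objective values are required. The points we return are exactly feasible and have short representations, even if every feasible point has exponentially many binary digits. For one objective, the running time is polynomial in the number of digits of relative accuracy. In contrast, deciding self-boundedness is coNP-complete for three linear objectives and a single nonlinear constraint.
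\end{abstract}

\section{Introduction}\label{sect:intro}

In vector optimization, several objectives are minimized together, and their values are compared by means of an ordering cone. The available trade-offs are described by the \emph{upper image}, the closure of the set of outcomes that can be attained or improved upon. For a convex vector optimization problem (CVOP), this set is convex, and solving the problem means approximating it by a polyhedron.

For compact feasible regions, there are algorithms for this task \cite{LRU14} and convergence rates for them \cite{Alsh26,AUU24}. There are also polynomial-time approximation schemes for multiobjective problems whose relevant objective values are nonnegative and at most exponential in the input size, see \cite{HRT23,PY00}.

Less is known about unbounded problems. An upper image other than the whole space can be at finite Hausdorff distance from a polyhedron only if the problem is \emph{self-bounded} \cite{Ulus18}. For this reason, the method of \cite{WURKH23} first approximates the recession cone of the upper image and then solves a bounded problem. Kov\'a\v{c}ov\'a and Ulus \cite{KU23} carry out the first phase by projecting the feasible set of a Lagrange dual. They obtain the exact cone for linear problems, study quadratic problems, and point out the difficulty of checking self-boundedness. More recently, a solution concept with relative errors was introduced in \cite{DKL26}, building on \cite{DL23}. These works do not bound the running time in terms of the input size.

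One obstacle is present even for a single objective. The constraints $x_1\ge 2$ and $x_{k}\ge x_{k-1}^2$ force $x_n\ge 2^{2^{n-1}}$. Hence the ellipsoid method, started from a ball that contains a feasible point, does not run in polynomial time; see \cite{PT21} for a study of this phenomenon. Slot, Steurer and Wiedmer \cite{SSW25} minimize a convex polynomial of arbitrary degree over a \emph{polyhedron} in polynomial time by proving that such large solutions are not needed there. With nonlinear constraints, they cannot be avoided. A second obstacle is that one has to know how far from the origin the upper image starts to resemble its recession cone.

In this paper, we overcome both obstacles for polynomials of fixed degree. We compute the recession cone exactly, as a polyhedral projection, and show that a point $y$ of the upper image is within distance $O(\sqrt{1+\norm y})$ of it. We then refine the procedure that finds the recession cone so that it determines the order of magnitude of every variable, in a suitable basis. After rescaling, a doubly exponentially large problem becomes one of ordinary size. This leads to our main result, Theorem~\ref{thm:main}: for a fixed number of objectives, a solution in the sense of \cite{DKL26} with tolerance $\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$. The input includes a Slater margin, but no Slater point. Together with the exact recession cone, this solution reproduces every point of the upper image up to relative error $\varepsilon$. To our knowledge, both this result and its scalar counterpart, Theorem~\ref{thm:scalar}, are new even for quadratic problems. Finally, we show that self-boundedness can be decided in polynomial time for two objectives and is coNP-complete for three.

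Several ingredients have predecessors. Eliminating convex polynomial constraints along recession directions is classical \cite{BM88,BK02,TK80}, and it is used in \cite{CO95} to detect unbounded quadratic programs. A link between such reductions and hierarchies of large variables is established for semidefinite programs in \cite{PT21}. Applying an approximate feasibility test on a grid in the objective space goes back to \cite{PY00}. Our main new tool is the rescaling of Section~\ref{sect:scalar}, together with the step that restores exact feasibility.

Sections~\ref{sect:prelim} and~\ref{sect:problem} fix the computational model and the problem. Section~\ref{sect:rec} treats the recession cone, Section~\ref{sect:scalar} the rescaling, and Section~\ref{sect:main} the approximation scheme. Self-boundedness is the subject of Section~\ref{sect:self}, and Section~\ref{sect:ex} contains examples.

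\section{Preliminaries}\label{sect:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the maximum norm. The distance $\dist$, the Hausdorff distance $d^H$ and the closed unit ball $B$ refer to the former. The recession cone of a set $A$ is $A_\infty$, its dual cone is $A^+=\{w\mid w^\T a\ge0\ \forall a\in A\}$, and its \emph{homogenization} is $\hom A=\cl\cone(A\times\{1\})$. For a closed convex cone $K$,
\begin{equation}\label{eq:dist}
\dist(y,K)=\max\{-w^\T y\mid w\in K^+,\ \norm w\le1\}.
\end{equation}

An integer $d\ge2$ is fixed throughout. All input polynomials have rational coefficients and degree at most $d$. Their convexity is assumed and is not tested. Let $L$ be the binary length of the input at hand. A number is \emph{moderate} if its absolute value is at most $2^{{\rm poly}(L)}$, where the polynomial depends only on $d$. The letters $M,M_1,M_2$ denote moderate positive integers that can be computed from $L$. The value of $M$ may change between occurrences.

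We freely use the following facts \cite{Sch86}. Rational linear programs are solvable in polynomial time, and rational polyhedral cones have generators of polynomial size. By Carath\'eodory's theorem and Cramer's rule, a vector $u$ in the image of a rational polyhedral cone under a rational linear map has a preimage in that cone of norm at most $M\norm u$. We also need three published results.

\begin{enumerate}[(F1)]
\item (Strict complementarity \cite{Tucker56}.) Let $a_j\in\Q^n$, $j\in J$, and a rational subspace $U$ be given. There are a partition $J=J'\cup J''$, numbers $\nu_j\ge1$ for $j\in J'$, and $v\in U^\perp$ with
\[
\sum_{j\in J'}\nu_ja_j\in U,\qquad a_j^\T v=0\quad(j\in J'),\qquad a_j^\T v\le-1\quad(j\in J'').
\]
They can be found in polynomial time by linear programming.
\item (Size of solutions \cite{BR10}.) A solvable system of $s$ polynomial inequalities of degree at most $d$ in $n$ variables, with integer coefficients of bit length at most $\tau$, has a solution with $\log_2(1+\norm x)\le(\tau+s)d^{O(n)}$.
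\item (Ellipsoid method \cite[Theorem 4.3.13]{GLS88}.) Suppose that a convex function $\Psi:\R^n\to\R$ can be evaluated at rational points, to any number of binary digits, in polynomial time. Given rational $R,\alpha>0$, one can find in polynomial time a rational $z$ with $\norm z_\infty\le R+1$ and $\Psi(z)\le\alpha+\min_{\norm{z'}_\infty\le R}\Psi(z')$.
\end{enumerate}

Large numbers are stored as sums of floating-point numbers. A \emph{succinct number} is an expression $\sum_i r_i2^{k_i}$ with $r_i\in\Q$ and $k_i\in\mathbb Z$, where both $r_i$ and $k_i$ are written in binary. A \emph{succinct point} has succinct coordinates. The following lemma is well known, compare \cite{CKS99}.

\begin{lemma}\label{lem:succinct}
The value of a polynomial of degree at most $d$ with succinct coefficients at a succinct point can be computed, as a succinct number, in polynomial time. So can its sign. If the value lies in $[-2^N,2^N]$, then it can be approximated within $2^{-N}$ in time that is also polynomial in $N$.
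\end{lemma}
\begin{proof}
The first claim follows by expansion, since $d$ is fixed. To find the sign, clear denominators and sort the terms so that $k_1\ge k_2\ge\dots$. If $r_1=0$, drop the first term. Otherwise, if $2^{k_1-k_2}>\sum_{i\ge2}|r_i|$, the sign is that of $r_1$. In the remaining case, merge the first two terms into $(r_12^{k_1-k_2}+r_2)2^{k_2}$ and repeat. Each merge adds at most $1+\log_2\sum_{i\geq 2}|r_i|$ bits to the leading coefficient. The last claim follows by bisection.
\end{proof}

A convex polynomial can grow at different rates in different directions. The structure theorem of \cite{SSW25} gives a quadratic lower bound on its nonlinear part. We need matching upper and lower bounds.

\begin{lemma}\label{lem:normal}
Given a convex polynomial $g$, one can compute in polynomial time vectors $a,\ell_1,\dots,\ell_r\in\Q^n$, integers $d_1,\dots,d_r\in[2,d]$ and a polynomial $\pi\ge0$ such that
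\[
g(x)=g(0)+a^\T x+\pi(\ell_1^\T x,\dots,\ell_r^\T x)
\]
and the following hold.
\begin{enumerate}[(a)]
\item Every monomial $u^\alpha$ of $\pi$ has weight $\sum_i\alpha_i/d_i\le1$.
\item $|u_i|^{d_i}\le M(1+\pi(u))$ for all $u\in\R^r$ and all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $g$ is affine, take $r=0$. Otherwise, we start with an observation. Let $\varphi\ge0$ be a convex polynomial with $\varphi(0)=0$. If $\varphi(v)=0$, then $\varphi$ vanishes on the segment $[0,v]$, hence on the line $\R v$. Then $0\le\varphi(x+tv)\le\frac12\varphi(2x)$ for all $t\in\R$, so $\varphi(x+tv)$ does not depend on $t$. Thus
\begin{equation}\label{eq:zeros}
\{v\mid\varphi(v)=0\}=\{v\mid v^\T\nabla\varphi\equiv0\},
\end{equation}
which is a subspace given by explicit linear equations.

Put $a=\nabla g(0)$ and $\psi(x)=g(x)-g(0)-a^\T x\ge0$. Let $N_k$ be the set of all $v$ for which $t\mapsto\psi(tv)$ has degree at most $k$. Then $N_d=\R^n$, and $N_1$ is the zero set of $\psi$. Suppose that $k\ge2$ and that $N_k$ is a subspace. On $N_k$, the homogeneous part $\psi_k$ of degree $k$ equals $\lim_{t\to\infty}t^{-k}\psi(t\,\cdot)$. So it is nonnegative and convex there, and its zero set in $N_k$ is $N_{k-1}$. By \eqref{eq:zeros}, all $N_k$ are subspaces, and they are found by solving $d-1$ linear systems.

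Choose a rational basis $b_1,\dots,b_n$ of $\R^n$ that contains a basis of each $N_k$, and let $\ell_1,\dots,\ell_n$ be the dual basis. Let $d_i$ be the least $k\geq 1$ with $b_i\in N_k$, and order the basis so that $d_i\ge2$ exactly for $i\le r$. Define $\pi(u)=\psi(\sum_{i\le r}u_ib_i)$. By \eqref{eq:zeros}, $\psi$ is invariant under translations by $N_1$, which gives the representation of $g$.

(a) Write $\Delta_tu=(t^{1/d_i}u_i)_{i\le r}$. Convexity gives $0\le\pi(u)\le\frac1r\sum_i\psi(ru_ib_i)$. Hence $\pi(\Delta_tu)=O(t)$ as $t\to\infty$ for every $u$, which excludes monomials of weight greater than one.

(b) The part of $\pi$ of weight one is $\varphi(u)=\lim_{t\to\infty}t^{-1}\pi(\Delta_tu)$. It is nonnegative and convex. Its zero set is a subspace that is invariant under $\Delta_t$, so it is the sum of its intersections with the eigenspaces of $\Delta_2$. A nonzero eigenvector $u$ is supported on $\{i\mid d_i=k\}$ for some $k$, and then $\varphi(u)=\psi_k(\sum_iu_ib_i)>0$. Therefore $\varphi$ vanishes only at zero.

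We next make this quantitative. Let $\norm u_\infty=1$ and suppose $s:=\varphi(u)\le1$. The univariate polynomial $\varphi(tu)$ takes values in $[0,s]$ on $[0,1]$. Hence $\varphi(\pm tu)\le c_dst^d$ for $t\ge1$, where $c_d$ depends only on $d$. For $t=s^{-1/d}$ and $\norm{u'}_\infty\le1$, the gradient inequality gives
\[
\pm t\,u^\T\nabla\varphi(u')\le\varphi(\pm tu)-\varphi(u')+(u')^\T\nabla\varphi(u')\le M.
\]
So the polynomial $u^\T\nabla\varphi$ is bounded by $Ms^{1/d}$ on the unit cube. Its coefficients obey a bound of the same form, because each monomial involves at most $d$ variables and the other variables can be set to zero. The linear map $u\mapsto u^\T\nabla\varphi$ is rational, of polynomial size, and injective by \eqref{eq:zeros}. Hence some coefficient has absolute value at least $1/M$. It follows that $\varphi(u)\ge1/M_1$ whenever $\norm u_\infty=1$.

Finally, let $t=\max_i|u_i|^{d_i}\ge1$. Then $u=\Delta_tu'$ with $\norm{u'}_\infty=1$. All weights are multiples of $1/d!$, so $\pi(u)\ge t/M_1-M_2t^{1-1/d!}$. Thus either $t\le(2M_1M_2)^{d!}$ or $t\le2M_1\pi(u)$.
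\end{proof}

For a family $(g_j)_{j\in\J}$ of convex polynomials, we denote these data by $a_j$, $\pi_j$ and $(\ell_i,d_i)_{i\in I_j}$, with disjoint index sets $I_j$. Note that
\begin{equation}\label{eq:move}
g_j(x+tv)=g_j(x)+t\,a_j^\T v\qquad\text{if }\ell_i^\T v=0\text{ for all }i\in I_j.
\end{equation}

\section{Problem description}\label{sect:problem}

We consider the problem
\begin{equation}\tag{P}\label{P}
\text{minimize } f(x)\quad\text{with respect to }\le_C\quad\text{subject to } h(x)\le0,
\end{equation}
where $f:\R^n\to\R^q$ and $h:\R^n\to\R^m$ are polynomial maps. The ordering cone
\[
C=\{y\in\R^q\mid (w^k)^\T y\ge0,\ k=1,\dots,p\}
\]
is pointed, has nonempty interior, and is given by nonzero rational vectors $w^k$. We fix a rational $c$ of polynomial size with $(w^k)^\T c\ge1$ for all $k$. The polynomials $h_j$ are convex, and $f$ is $C$-convex, that is, each $(w^k)^\T f$ is convex. The feasible set $\X=\{x\mid h(x)\le0\}$ is assumed to be nonempty.

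The upper image is $\P=\cl(f(\X)+C)$. A point $x\in\X$ is a weak minimizer exactly if $f(x)\in\bd\P$. The problem is \emph{bounded} if $\P$ lies in a translate of $C$. It is \emph{self-bounded} if $\P\ne\R^q$ and $\P$ lies in a translate of $\P_\infty$. The weights with a bounded weighted sum scalarization form the convex cone
\[
W=\{w\in C^+\mid \inf_{x\in\X}w^\T f(x)>-\infty\}.
\]
By \cite[Proposition 4.12 and Theorem 4.14]{Ulus18}, we have $\cl W=\P_\infty^+$, and
\begin{equation}\label{eq:self}
\text{\eqref{P} is self-bounded}\iff W=\P_\infty^+\ne\{0\}.
\end{equation}

Which solution concept can be met in polynomial time? The $(\varepsilon,\delta)$-solutions of \cite{WURKH23} use an absolute tolerance $\varepsilon$, and they may need exponentially many points, see Example~\ref{ex:absolute}. Errors therefore have to be measured in relative terms.

\begin{definition}[{\cite[Definition 3.3]{DKL26}}]
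A finite nonempty set $\bar\X\subseteq\X$ is a \emph{homogeneous $\varepsilon$-solution} of \eqref{P} if $\bar\P=\conv f(\bar\X)+C$ satisfies
\[
d^H(\hom\bar\P\cap B,\ \hom\P\cap B)\le\varepsilon.
\]
\end{definition}

To return exactly feasible points, we use a quantitative form of Slater's condition. It is not needed in Sections~\ref{sect:rec} and~\ref{sect:self}.

\begin{assumption}\label{assm}
The input contains a rational $\kappa\in(0,1]$, written in binary, such that some $\hat x\in\R^n$ satisfies $h_j(\hat x)\le-\kappa$ for all $j$.
\end{assumption}

The point $\hat x$ is not given, and it may be doubly exponentially large. Without a margin, deciding feasibility would already contain the square-root sum problem, through the constraints $x_i^2\le b_i$ and $\sum_ix_i\ge b_0$.

\section{Computing $\P_\infty$ via linear programming}\label{sect:rec}

Consider a finite family $(g_j)_{j\in\J}$ of convex polynomials. For $J\subseteq\J$, let $U(J)=\lin\{\ell_i\mid i\in I_j,\ j\in J\}$. We use the classical elimination procedure in the following form. Start with $J=\J$. Apply (F1) to $(a_j)_{j\in J}$ and $U(J)$. If $J''\ne\emptyset$, replace $J$ by $J'$ and repeat. After at most $|\J|$ replacements, we obtain a set $J^*$ of \emph{surviving} indices and moderate numbers $\bar\nu_j\ge1$ with
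\[
\sum_{j\in J^*}\bar\nu_ja_j\in U^*:=U(J^*).
\]
Let $\gamma(x)=\max\{|\ell_i^\T x|\mid i\in I_j,\ j\in J^*\}$, where an empty maximum is zero. Then $|u^\T x|\le M\norm u\gamma(x)$ for all $u\in U^*$.

\begin{lemma}\label{lem:elim}
\begin{enumerate}[(a)]
\item $\sum_{j\in J^*}\bar\nu_jg_j(x)\ge\gamma(x)^2/M-M$ for all $x$.
\item For all $x\in\R^n$ and $t\in\R$, there is $x'$ with $g_j(x')=g_j(x)$ for $j\in J^*$ and $g_j(x')\le t$ for $j\notin J^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:normal}(b), the terms $\bar\nu_j\pi_j$ contribute at least $\gamma(x)^2/M_1-2$. The constant and linear terms contribute at least $-M_2(1+\gamma(x))$. The claim follows by completing the square.

(b) Let $v_k$ be the vector given by (F1) in round $k$. By \eqref{eq:move}, moving along $v_k$ sends the polynomials removed in round $k$ to $-\infty$, and it does not change those that remain after this round. It suffices to move far enough along these vectors in reverse order.
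\end{proof}

We apply this to $g_k=(w^k)^\T f$ for $k\le p$ and $g_{p+j}=h_j$ for $j\le m$. Let $K^*=J^*\cap\{1,\dots,p\}$ and $\bar w=\sum_{k\in K^*}\bar\nu_kw^k$. In the next theorem, $q$ is part of the input.

\begin{theorem}\label{thm:rec}
\begin{enumerate}[(a)]
\item The recession cone and its dual are the polyhedral projections
\begin{align}
\P_\infty&=\{y\mid\exists v\perp U^*:\ a_k^\T v\le(w^k)^\T y\ \ (k\in K^*),\ \ a_j^\T v\le0\ \ (j\in J^*\setminus K^*)\},\label{eq:rec}\\
\P_\infty^+&=\Big\{\sum_{k\in K^*}\nu_kw^k\ \Big|\ \nu\in\R_+^{J^*},\ \sum_{j\in J^*}\nu_ja_j\in U^*\Big\}.\label{eq:dual}
\end{align}
These descriptions are computed in polynomial time.
\item $\dist(y,\P_\infty)\le M\sqrt{1+\norm y}$ for all $y\in\P$.
\item If $K^*=\emptyset$, then $\P=\R^q$. Otherwise, $\bar w^\T c\ge1$ and $\bar w^\T y\ge-M$ for all $y\in\P$.
\item One can decide in polynomial time whether a rational vector lies in $W$, and whether \eqref{P} is bounded.
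\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be the right-hand side of \eqref{eq:rec}. By Farkas' lemma, $H^+$ is the right-hand side of \eqref{eq:dual}. For $y\in\R^q$, the conditions $x\in\X$ and $y\in f(x)+C$ are equivalent to
\begin{equation}\label{eq:member}
g_k(x)\le(w^k)^\T y\quad(k\le p),\qquad g_j(x)\le0\quad(j>p).
\end{equation}
Let $(x,y)$ satisfy \eqref{eq:member}, and let $y'\in H$ have the associated vector $v$. For $t\ge0$, the pair $(x+tv,y+ty')$ satisfies the inequalities indexed by $J^*$, by \eqref{eq:move}. By Lemma~\ref{lem:elim}(b), its first component can be changed so that all inequalities hold. Hence $y+ty'\in\P$ for all $t\geq 0$, and $H\subseteq\P_\infty$.

Lemma~\ref{lem:elim}(a) and \eqref{eq:member} give
\begin{equation}\label{eq:wbar}
\bar w^\T y\ge\gamma(x)^2/M-M,
\end{equation}
so $\gamma(x)\le M\sqrt{1+\norm y}$. Every $w\in H^+$ with $\norm w\le1$ has a representation as in \eqref{eq:dual} with $\norm\nu\le M$. Since $\pi_j\ge0$,
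\[
w^\T y\ge\sum_{j\in J^*}\nu_jg_j(x)\ge\sum_{j\in J^*}\nu_jg_j(0)+\Big(\sum_{j\in J^*}\nu_ja_j\Big)^\T x\ge-M(1+\gamma(x)).
\]
By \eqref{eq:dist}, we obtain $\dist(y,H)\le M\sqrt{1+\norm y}$ on $f(\X)+C$, and by continuity on $\P$. For $y'\in\P_\infty$, apply this to $y+ty'$, divide by $t$, and let $t\to\infty$. This gives $y'\in H$ and proves (a) and (b). Part (c) follows from \eqref{eq:rec} and \eqref{eq:wbar}.

For (d), check that $w\in C^+$ and run the procedure on $(w^\T f,h_1,\dots,h_m)$. If $w^\T f$ survives, then it is bounded below on $\X$ by Lemma~\ref{lem:elim}(a). If not, it is unbounded below by Lemma~\ref{lem:elim}(b). Finally, \eqref{P} is bounded if and only if $w^1,\dots,w^p\in W$.
\end{proof}

\begin{remark}
An extension of part (d) to the semidefinite problems of \cite[Section 5.1]{KU23} would solve exact semidefinite feasibility in polynomial time. Indeed, the constraint $\sum_ix_iF_i\preceq I$ is strictly feasible. Hence $b^\T x$ is bounded below on it exactly if some $Z\succeq0$ satisfies ${\rm tr}(F_iZ)=-b_i$ for all $i$.
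\end{remark}

\section{Solving scalar problems via rescaling}\label{sect:scalar}

The procedure above distinguishes between inequalities whose slack stays bounded and those whose slack can tend to infinity. What happens if the objectives are allowed to be very large, but not infinite? We show that each slack then has an order of magnitude of its own, which can again be found with (F1). This gives the following feasibility test. Note that the exponent $e$ is written in binary.

\begin{theorem}\label{thm:test}
Let $h_1,\dots,h_m$ and $F_1,\dots,F_{m'}$ be convex polynomials, and suppose that $h$ satisfies Assumption~\ref{assm}. Let $b\in\Q^{m'}$, a rational $\eta\in(0,1]$ and an integer $e\ge1$ be given. In polynomial time, one can either conclude that the system
\begin{equation}\label{eq:system}
h(x)\le0,\qquad F_k(x)\le2^eb_k\quad(k=1,\dots,m')
\end{equation}
has no solution, or find a succinct point $x$ with $h(x)\le0$ and $F_k(x)\le2^e(b_k+\eta)$ for all $k$.
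\end{theorem}

We first prepare the system. By (F2), there is an integer $E>e$ of polynomial bit length such that adding the inequalities $\pm x_k\le2^E$, $k=1,\dots,n$, does not affect the solvability of \eqref{eq:system}. We add them and write the resulting system as
\begin{equation}\label{eq:g}
g_j(x)=\pi_j\big((\ell_i^\T x)_{i\in I_j}\big)+a_j^\T x-\beta_j\le0,\qquad j\in\J.
\end{equation}
Put $e_j=0$ for the inequalities coming from $h$, $e_j=e$ for those coming from $F$, and $e_j=E$ for the added ones. Then $|\beta_j|\le M2^{e_j}$.

The next lemma assigns a \emph{level} $\sigma_j$ to each vector $a_j$ and a level $\tau_i$ to each vector $\ell_i$.

\begin{lemma}\label{lem:levels}
One can compute in polynomial time rational numbers $\sigma_j\ge e_j$ such that, with $\tau_i=\sigma_j/d_i$ for $i\in I_j$, the following hold for every $\rho\in\{\sigma_j\mid j\in\J\}$.
\begin{enumerate}[(a)]
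\item There are moderate numbers $\nu_j\ge1$ and $\mu_i$ with $\sum_{j:\,\sigma_j\le\rho}\nu_ja_j=\sum_{i:\,\tau_i\le\rho}\mu_i\ell_i$.
\item If $\rho>0$, then one can compute in polynomial time $v_\rho\in\Q^n$ with
\[
\ell_i^\T v_\rho=0\ \text{ if }\tau_i<\rho,\qquad a_j^\T v_\rho=0\ \text{ if }\sigma_j<\rho,\qquad a_j^\T v_\rho\le-1\ \text{ if }\sigma_j=\rho>e_j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We assign the levels from the top down. We maintain the set $J$ of indices $j$ without a level, and a set $I$ of indices $i$. The invariant is that some combination of $(a_j)_{j\in J}$ with all coefficients at least one lies in $\lin\{\ell_i\mid i\in I\}$. Initially, $J$ and $I$ contain all indices. The invariant then holds because all unit vectors and their negatives occur among the $a_j$.

While $J\ne\emptyset$, perform the following round. Let $\rho$ be the largest of the numbers $e_j$ with $j\in J$ and the already assigned numbers $\tau_i$ with $i\in I$. If $\rho=0$, set $\sigma_j=0$ for all $j\in J$ and stop. Otherwise:
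\begin{enumerate}[1.]
\item Delete from $I$ all $i$ with $\tau_i=\rho$.
\item Apply (F1) to the vectors $a_j$ with $j\in J$ and $e_j<\rho$, and to the subspace $\lin\{\ell_i\mid i\in I\}$. This gives $J'$, $J''$ and a vector $v_\rho$.
\item For all $j\in J\setminus J'$, set $\sigma_j=\rho$ and $\tau_i=\rho/d_i$ for $i\in I_j$. Replace $J$ by $J'$.
\end{enumerate}
The invariant is preserved by (F1). Each round deletes an element of $I$ or of $J$, so there are polynomially many rounds. Each value of $\rho$ is some $e_j$ divided by a product of at most $|\J|$ integers not exceeding $d$, so it has polynomial size.

Since $d_i\ge2$, the values of $\rho$ decrease strictly. Consequently, in terms of the final levels, a round starts with $J=\{j\mid\sigma_j\le\rho\}$ and $I=\{i\mid\tau_i\le\rho\}$. If $\rho>0$, it ends with $J=\{j\mid\sigma_j<\rho\}$ and $I=\{i\mid\tau_i<\rho\}$, and we have $J''=\{j\mid\sigma_j=\rho>e_j\}$. Thus (a) is the invariant, and (b) is the property of $v_\rho$ in (F1). The coefficients in (a) can be chosen moderate because they solve a linear system of polynomial size.
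\end{proof}

The levels bound the orders of magnitude of all solutions. Let $\J_0=\{j\mid\sigma_j=0\}$.

\begin{lemma}\label{lem:bound}
Let $J=\J$ or $J=\J_0$, and let $g_j(x)\le0$ for all $j\in J$. Then $|a_j^\T x|\le M2^{\sigma_j}$ and $|\ell_i^\T x|\le M2^{\tau_i}$ for all $j\in J$ and $i\in I_j$.
\end{lemma}
\begin{proof}
For $j\in J$, put $s_j=\beta_j-a_j^\T x$, so that $s_j\ge\pi_j\ge0$. Let $\lambda$ be the least number that is at least one and satisfies $s_j\le\lambda2^{\sigma_j}$ for all $j\in J$. For $i\in I_j$, Lemma~\ref{lem:normal}(b) gives $|\ell_i^\T x|^{d_i}\le M_1\lambda2^{\sigma_j}$. Since $d_i\ge2$,
\begin{equation}\label{eq:ell}
|\ell_i^\T x|\le\sqrt{M_1\lambda}\;2^{\tau_i}.
\end{equation}
Fix $j\in J$ and use Lemma~\ref{lem:levels}(a) with $\rho=\sigma_j$. All vectors occurring there belong to inequalities in $J$. For $J=\J_0$, this is because $\tau_i=0$ with $i\in I_k$ implies $\sigma_k=0$. Therefore
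\[
s_j\le\sum_{\sigma_k\le\rho}\nu_ks_k=\sum_{\sigma_k\le\rho}\nu_k\beta_k-\sum_{\tau_i\le\rho}\mu_i\ell_i^\T x\le M_2\sqrt\lambda\;2^{\rho},
\]
where we used $e_k\le\sigma_k$ and \eqref{eq:ell}. By the minimality of $\lambda$, we get $\lambda\le M_2\sqrt\lambda$, that is, $\lambda\le M_2^2$. The claim follows from \eqref{eq:ell} and $|a_j^\T x|\le|\beta_j|+s_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{Step 1: Rescaling.} List all vectors $a_j$ and $\ell_i$ in order of nondecreasing level. Keep each vector that is not in the span of its predecessors. This gives a basis $\phi_1,\dots,\phi_n$ of $\R^n$ with levels $\omega_1,\dots,\omega_n$. Define the invertible matrix $T$ by
\[
\phi_k^\T Tz=2^{\lceil\omega_k\rceil}z_k,\qquad k=1,\dots,n.
\]
Its entries are succinct. A listed vector $\phi$ of level $\omega$ is a combination, with moderate coefficients, of the $\phi_k$ with $\omega_k\le\omega$. So the coefficients of the linear form $z\mapsto\phi^\T Tz$ are bounded by $M2^\omega$. For a monomial $u^\alpha$ of $\pi_j$, Lemma~\ref{lem:normal}(a) gives $\sum_i\alpha_i\tau_i\le\sigma_j$. Hence the convex polynomials
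\[
G_j(z)=2^{-\lceil\sigma_j\rceil}g_j(Tz),\qquad j\in\J,
\]
have moderate coefficients, which are available as succinct numbers. By Lemma~\ref{lem:bound}, there is a moderate $R$ such that every solution $x=Tz$ of \eqref{eq:g} satisfies $\norm z_\infty\le R$.

All inequalities in $\J_0$ come from $h$, so the point $\hat x$ of Assumption~\ref{assm} satisfies them. Put $\hat z_k=\phi_k^\T\hat x$ if $\omega_k=0$, and $\hat z_k=0$ otherwise. By Lemma~\ref{lem:bound} with $J=\J_0$, we may assume $\norm{\hat z}_\infty\le R$. Every vector of level zero has the same inner product with $\hat x$ as with $T\hat z$. Thus
\begin{equation}\label{eq:zhat}
G_j(\hat z)\le-\kappa\qquad\text{for }j\in\J_0.
\end{equation}

Let $\rho_1<\dots<\rho_t$ be the positive values among the $\sigma_j$, and put $\tilde v^k=2^{\lceil\rho_k\rceil}T^{-1}v_{\rho_k}$. The $l$-th coordinate of $\tilde v^k$ is $2^{\lceil\rho_k\rceil-\lceil\omega_l\rceil}\phi_l^\T v_{\rho_k}$. It vanishes if $\omega_l<\rho_k$, by Lemma~\ref{lem:levels}(b), and it is moderate otherwise. So there is a moderate integer $D\ge1$ such that
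\[
\norm{\tilde v^k}_\infty\le D,\qquad|G_j(z)|\le D,\qquad|\nabla G_j(z)^\T\tilde v^k|\le D
\]
for all $j$, all $k$ and all $z$ with $\norm z_\infty\le R+2$.

\emph{Step 2: Solving the rescaled system.} The numbers $\zeta=\eta(1+D)^{-t}$ and $\theta=\zeta/(2D)$ have polynomial size. Consider the convex function
\[
\Psi(z)=\max\Big\{\max_{j\in\J_0}G_j(z),\ \max_{j\notin\J_0}G_j(z)-\zeta\Big\},
\]
where the first term is omitted if $\J_0=\emptyset$. Suppose that \eqref{eq:g} has a solution $Tz^*$. At the point $(1-\theta)z^*+\theta\hat z$, convexity and \eqref{eq:zhat} give $G_j\le-\theta\kappa$ for $j\in\J_0$, and $G_j\le\theta D=\zeta/2$ for the other $j$. Since $\theta\kappa\le\zeta/2$, the minimum of $\Psi$ over $\norm z_\infty\le R$ is then at most $-\theta\kappa$.

By Lemma~\ref{lem:succinct}, we can apply (F3) with $\alpha=\theta\kappa$. Let $z^0$ be the resulting point, and compute the sign of $\Psi(z^0)$. If it is positive, then \eqref{eq:system} has no solution. Otherwise, $G_j(z^0)\le0$ for $j\in\J_0$ and $G_j(z^0)\le\zeta$ for all $j$.

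\emph{Step 3: Restoring feasibility.} We correct the levels from the bottom up, by setting
\[
z^k=z^{k-1}+\zeta(1+D)^{k-1}\tilde v^k,\qquad k=1,\dots,t.
\]
The total displacement in the maximum norm is at most $\zeta(1+D)^t=\eta\le1$. So the path stays in the cube $\norm z_\infty\le R+2$. The $k$-th move increases each $G_j$ by at most $D\zeta(1+D)^{k-1}$, and by induction
\[
G_j(z^k)\le\zeta(1+D)^k\le\eta\qquad\text{for all }j\text{ and }k.
\]
By Lemma~\ref{lem:levels}(b) and \eqref{eq:move}, the $k$-th move does not change $G_j$ if $\sigma_j<\rho_k$. If $\sigma_j=\rho_k>e_j$, then $\tau_i<\rho_k$ for all $i\in I_j$. In this case, the move lowers $G_j$ by at least $\zeta(1+D)^{k-1}$, so $G_j(z^k)\le0$, and later moves leave $G_j$ unchanged.

Hence the succinct point $x=Tz^t$ satisfies $g_j(x)\le0$ whenever $\sigma_j=0$ or $\sigma_j>e_j$. This covers all inequalities coming from $h$. An inequality coming from $F$ that is not covered has $\sigma_j=e$, and then $g_j(x)=2^eG_j(z^t)\le2^e\eta$.
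\end{proof}

\section{Approximating $\P$ in polynomial time}\label{sect:main}

Assumption~\ref{assm} is in force throughout this section. Let $S=f(\X)+C$. This set is convex, so $\bd S=\bd\P$. By a \emph{cube of exponent $e$} we mean a set $Q=2^e(b+[-r,r]^q)$, given by rational $b$ and $r\geq 0$ and an integer $e\ge1$.

\begin{lemma}\label{lem:cube}
Given a cube $Q$ of exponent $e$ and a rational $\eta\in(0,1]$, one can in polynomial time either conclude that $Q\cap S=\emptyset$, or find a succinct $x\in\X$ such that
\begin{enumerate}[(a)]
\item $f(x)+C$ contains a point within distance $\eta2^e$ of $Q$;
\item $\dist(f(x),\bd\P)\le\eta2^e$, unless $\P=\R^q$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:test} in the variables $(x,y)$, with tolerance $\eta/(2q)$. The inequalities to be met exactly are $h(x)\le0$ and $(w^k)^\T(f(x)-y)\le0$. They hold with margin $\kappa$ at $(\hat x,f(\hat x)+c)$. The remaining inequalities express $y\in Q$. The test either shows $Q\cap S=\emptyset$, or returns $x\in\X$ and $y\in f(x)+C$ with $\dist(y,Q)\le\eta2^{e}/2$. In the first case we are done. By Theorem~\ref{thm:rec}(c), we can check whether $\P=\R^q$, and then we are done as well.

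Otherwise, consider the cubes $Q_t=Q-t2^ec$ for $t\ge0$. By Theorem~\ref{thm:rec}(c), we have $Q_M\cap S=\emptyset$ for a moderate $M$. Bisection on $[0,M]$ gives $0\le t<t'$ with $(t'-t)\norm c\le\eta/2$ such that the test for $Q_t$ returns a pair $(x,y)$, while $Q_{t'}\cap S=\emptyset$. The point $y+t2^ec$ proves (a). Moreover, $y$ is within distance $\eta2^e$ of some $y'\in Q_{t'}$. Since $y'\notin S$ and $S+C=S$, the point $y'-(y-f(x))$ is not in $S$ either. It is within distance $\eta2^e$ of $f(x)\in S$, which proves (b).
\end{proof}

We next locate the upper image. By (F2), $S$ meets $[-2^E,2^E]^q$ for an integer $E\geq 1$ of polynomial bit length. Apply Lemma~\ref{lem:cube} with $\eta=1$ to the cubes $[-2^e,2^e]^q$, and bisect on the integer $e\in[1,E]$. In polynomial time, we find an exponent $e_0$ for which a point is returned, such that either $e_0=1$ or the cube for $e_0-1$ misses $S$. Therefore
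\begin{equation}\label{eq:e0}
2^{e_0}\le2(1+\dist(0,\P)),\qquad\text{and some }y^0\in S\text{ satisfies }\norm{y^0}_\infty\le2^{e_0+1}.
\end{equation}
This already settles the case of one objective.

\begin{theorem}\label{thm:scalar}
Let $f,h_1,\dots,h_m$ be convex polynomials of degree at most $d$, let Assumption~\ref{assm} hold, and let $f^*=\inf\{f(x)\mid h(x)\le0\}$. For $\varepsilon\in(0,1)$, one can in time polynomial in $L$ and $\log(1/\varepsilon)$ either conclude that $f^*=-\infty$, or find a succinct point $x$ with
\[
h(x)\le0\qquad\text{and}\qquad f(x)\le f^*+\varepsilon(1+\max\{f^*,0\}).
\]
\end{theorem}
\begin{proof}
Take $q=1$ and $C=\R_+$. Theorem~\ref{thm:rec}(c) detects the case $f^*=-\infty$. Otherwise, $\P=[f^*,\infty)$. Apply Lemma~\ref{lem:cube} to $Q=[-2^{e},2^{e}]$ with $e=e_0+1$, and with a power of two $\eta\in(\varepsilon/8,\varepsilon/4]$. Since $y^0\in Q$, a point $x$ is returned. It satisfies $f(x)-f^*\le\varepsilon2^{e_0-1}$, and \eqref{eq:e0} completes the proof.
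\end{proof}

In particular, the weighted sum scalarizations of \eqref{P} are solvable in polynomial time in this sense, for any number of objectives. We now come to the main result.

\begin{theorem}\label{thm:main}
Let $q$ and $d$ be fixed, and let \eqref{P} satisfy Assumption~\ref{assm}. For $\varepsilon\in(0,1)$, one can compute in time polynomial in $L$ and $1/\varepsilon$ the description \eqref{eq:rec} of $\P_\infty$ and a finite set $\bar\X\subseteq\X$ of succinct points such that
\begin{enumerate}[(a)]
\item $\dist(y,f(\bar\X)+\P_\infty)\le\varepsilon(1+\norm y)$ for all $y\in\P$;
\item $\bar\X$ is a homogeneous $\varepsilon$-solution of \eqref{P};
\item $\dist(f(x),\bd\P)\le\varepsilon(1+\dist(0,\P))$ for all $x\in\bar\X$, unless $\P=\R^q$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Let $M_1$ be the constant of Theorem~\ref{thm:rec}(b), and set
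\[
e_1=e_0+\lceil\log_2(16qM_1^2/\varepsilon^2)\rceil,\qquad N=24q/\varepsilon,\qquad\eta=2^{e_0-e_1}/N.
\]
By \eqref{eq:e0}, the radius $R=2^{e_1}$ satisfies
\begin{equation}\label{eq:R}
1+\norm{y^0}\le\varepsilon R/4\qquad\text{and}\qquad M_1\le\varepsilon\sqrt R/2.
\end{equation}
For each $e=e_0,\dots,e_1$, divide $[-2^e,2^e]^q$ into $N^q$ equal cubes of exponent $e$. Apply Lemma~\ref{lem:cube} to each of them with tolerance $\eta$, and let $\bar\X$ be the set of returned points. Although $e_0$ may be exponentially large, $e_1-e_0$ is polynomial in $L$ and $\log(1/\varepsilon)$. So the running time is as claimed. Part (c) follows from $\eta2^{e}\le2^{e_0}/N$ and \eqref{eq:e0}.

Let $y\in S$ with $\norm y\le R$, and let $e\ge e_0$ be the least integer with $\norm y_\infty\le2^e$. Then $e\le e_1$. Moreover, $2^e\le2(1+\norm y)$, by \eqref{eq:e0} if $e=e_0$ and by minimality otherwise. One of our cubes of exponent $e$ contains $y$, so a point $x$ is returned for it. By Lemma~\ref{lem:cube}(a), we have $\dist(y,f(x)+C)\le2^e(2q/N+\eta)\le3q2^e/N$. Hence
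\begin{equation}\label{eq:near}
\dist(y,f(\bar\X)+C)\le\frac\varepsilon4(1+\norm y)\qquad\text{for all }y\in S\text{ with }\norm y\le R.
\end{equation}

(a) By continuity, it suffices to consider $y\in S$. Since $C\subseteq\P_\infty$, the case $\norm y\le R$ follows from \eqref{eq:near}. Applying \eqref{eq:near} to $y^0$ gives a point $y^1\in f(\bar\X)+C$ with $\norm{y^1}\le2(1+\norm{y^0})\le\varepsilon R/2$. For $\norm y>R$, Theorem~\ref{thm:rec}(b) and \eqref{eq:R} yield
\[
\dist(y,y^1+\P_\infty)\le\frac{\varepsilon R}2+M_1\sqrt{1+\norm y}\le\varepsilon(1+\norm y).
\]

(b) Let $K=\hom(\conv f(\bar\X)+C)$, so that $K\subseteq\hom\P$. The positive multiples of $S\times\{1\}$ are dense in $\hom\P$, and projection onto $K$ does not increase norms. So it suffices to show that $\dist((y,1),K)\le\varepsilon\norm{(y,1)}$ for $y\in S$. For $\norm y\le R$, this follows from \eqref{eq:near}. For $\norm y>R$, choose $\theta\in(0,1)$ such that $y'=\theta y+(1-\theta)y^0\in S$ has norm $R$. By \eqref{eq:R}, the vector $\theta(y,1)$ is within distance $\varepsilon R/4$ of $(y',1)$, so its norm is at least $3R/4$. Using \eqref{eq:near} for $y'$, we obtain
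\[
\dist(\theta(y,1),K)\le\frac{\varepsilon R}4+\frac\varepsilon4(1+R)\le\frac{3\varepsilon R}4\le\varepsilon\norm{\theta(y,1)}.
\]
Dividing by $\theta$ completes the proof.
\end{proof}

\begin{remark}
Affine constraints need no margin. Suppose that a feasible $\hat x$ has margin $\kappa$ in the nonlinear constraints only. Restrict the problem to the affine hull of the polyhedron defined by the affine constraints, and drop those that become constant. This polyhedron has a relative interior point $x^0$ of polynomial size. For a suitable $M$, the point $(1-\kappa/M)\hat x+(\kappa/M)x^0$ has margin $\kappa/M^2$ in all remaining constraints.

If no margin is available, the results apply to the relaxed constraints $h_j(x)\le\kappa$, at a cost polynomial in $\log(1/\kappa)$. The relaxation does not change $\P_\infty$, because \eqref{eq:rec} does not involve the constant terms.
\end{remark}

\section{Deciding self-boundedness}\label{sect:self}

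The algorithm of Theorem~\ref{thm:main} never asks whether \eqref{P} is self-bounded. Could one recognize this case, in which an absolute error bound with the exact recession cone is possible? By Theorem~\ref{thm:rec}, membership in $W$ and membership in $\cl W$ are both easy to test. Nevertheless, it is hard to decide whether the two sets coincide.

\begin{theorem}\label{thm:hard}
Among feasible problems \eqref{P}, self-boundedness is in coNP, and it is decidable in polynomial time if $q\le2$. It is coNP-hard for $C=\R^3_+$, even if $f$ is linear, Slater's condition holds, one constraint is convex quadratic and all other constraints are affine.
\end{theorem}
\begin{proof}
We use \eqref{eq:self}. The case $\P_\infty^+=\{0\}$ is recognized by Theorem~\ref{thm:rec}(c). By \eqref{eq:dual}, the cone $\P_\infty^+$ has generators of polynomial size. If the convex cone $W$ differs from $\P_\infty^+$, then it misses one of these generators. This generator is a certificate that can be checked by Theorem~\ref{thm:rec}(a) and (d). For $q\le2$, it suffices to test the endpoints of the segment $\{w\in\P_\infty^+\mid c^\T w=1\}$, which are found by linear programming.

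For hardness, we hide a search problem along the solution path of a parametric linear program, an idea also used in \cite{DS19}. Consider a 3-SAT formula with $s$ variables and $t$ clauses, and put $N=s+t+1$. For $\lambda\in[-1,1]$, define recursively
\begin{align*}
\xi_1&=\lambda,\qquad\xi_i=3|\xi_{i-1}|-2\quad(2\le i\le s),\\
\xi_{s+k}&=\max\{\pm\xi_i\mid\text{variable $i$ occurs in clause $k$ with sign $\pm$}\}\quad(1\le k\le t),\\
\xi_N&=\max\{0,\ 1-3\xi_{s+1},\dots,1-3\xi_{s+t}\}.
\end{align*}
Write these equations as $\xi_i=\Gamma_i(\lambda,\xi_1,\dots,\xi_{i-1})$, and denote their solution by $\xi^*(\lambda)$. Each $\Gamma_i$ is a maximum of affine functions and is $3$-Lipschitz in $\xi$ for the maximum norm. By induction, $|\xi_i^*(\lambda)|\le5^i$.

First, the formula is satisfiable if and only if $\xi_N^*(\lambda)=0$ for some $\lambda$. If $\xi^*_N(\lambda)=0$, then the signs of $\xi^*_1,\dots,\xi^*_s$ give a satisfying assignment, with zeros assigned arbitrarily. Conversely, given a satisfying assignment $\chi\in\{\pm1\}^s$, put $\xi_s=\chi_s$ and $\xi_{i-1}=\chi_{i-1}(\xi_i+2)/3$. Then $\chi_i\xi_i\in[1/3,1]$ for all $i\le s$, and $\lambda=\xi_1$ gives $\xi^*_N(\lambda)=0$.

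Second, let $\Phi(\xi)=\sum_i9^{-i}\xi_i$ and $\Phi^*(\lambda)=\Phi(\xi^*(\lambda))$, so that $|\Phi^*|<2$. Consider the polyhedron
\[
\Pi=\{(\lambda,\mu,\xi)\mid|\lambda|\le1,\ \ \xi_i\ge\Gamma_i(\lambda,\xi_1,\dots,\xi_{i-1})\ \ (i\le N),\ \ \Phi(\xi)\le\mu\le2\}.
\]
For a point of $\Pi$, put $r_i=\xi_i-\Gamma_i\ge0$ and $\delta_i=\xi_i-\xi_i^*(\lambda)$. Then $|\delta_i-r_i|\le3\max_{k<i}|\delta_k|$. By induction, $\max_{k\le i}|\delta_k|\le\sum_{k\le i}3^{i-k}r_k$. Hence $\delta_i\ge r_i-\sum_{k<i}3^{i-k}r_k$, and
\[
\Phi(\xi)-\Phi^*(\lambda)\ge\sum_k9^{-k}r_k\Big(1-\sum_{j\ge1}3^{-j}\Big)=\frac12\sum_k9^{-k}r_k.
\]
So $\Pi$ is a nonempty polytope, its points satisfy $\mu\ge\Phi^*(\lambda)$, and equality forces $\xi=\xi^*(\lambda)$. Let
\[
\Lambda=\{(\lambda,\mu)\mid\exists\xi:\ (\lambda,\mu,\xi)\in\Pi,\ \xi_N>0\}.
\]
This set contains all pairs with $|\lambda|\le1$ and $\Phi^*(\lambda)<\mu\le2$, as we see by slightly increasing the last coordinate of $\xi^*(\lambda)$. It contains $(\lambda,\Phi^*(\lambda))$ exactly if $\xi_N^*(\lambda)>0$. Thus $\Lambda$ is closed if and only if the formula is unsatisfiable.

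Third, we realize $\Lambda$ as a base of $W$. The map $w(\lambda,\mu)=(1+\lambda,1-\lambda,2+\mu)^\T$ is an affine bijection onto the plane $w_1+w_2=2$, and it is nonnegative on the projection of $\Pi$. Homogenizing the inequalities of the polytope $\Pi$ gives, in polynomial time, matrices $A$ and $G$ with
\[
\cone\{(w(\lambda,\mu),\xi)\mid(\lambda,\mu,\xi)\in\Pi\}=\{(w,\xi)\mid Aw+G\xi\ge0\}.
\]
Consider the following problem in a vector $x$ and a scalar $u$:
\begin{align*}
\text{minimize }\quad&A^\T x+u\,(1,1,1)^\T\quad\text{with respect to }\le_{\R^3_+}\\
\text{subject to }\quad&x\ge0,\qquad-1\le(G^\T x)_i\le1\quad(i<N),\qquad(G^\T x)_N+u^2\le1.
\end{align*}
Slater's condition holds for $u=0$ and small positive $x$. Hence $w\in\R^3_+$ lies in $W$ exactly if the Lagrangian of the weighted sum problem is bounded below for some multipliers. Up to a constant, this Lagrangian is
\[
x^\T(Aw+G\xi-\nu)+(w_1+w_2+w_3)u+\xi_Nu^2,
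\]
where $\nu\ge0$, $\xi_N\ge0$, and each $\xi_i$ with $i<N$ is a difference of two nonnegative multipliers. For $w\ne0$, it is bounded below exactly if $Aw+G\xi=\nu$ and $\xi_N>0$. Therefore $W=\cone w(\Lambda)\ne\{0\}$. Since $\Lambda$ is bounded, $W$ is closed if and only if $\Lambda$ is closed. By \eqref{eq:self}, the problem is self-bounded if and only if the formula is unsatisfiable.
\end{proof}

\section{Examples}\label{sect:ex}

The following examples illustrate the two procedures and the need for relative tolerances.

\begin{example}
Minimize $(x_1,x_2)^\T$ with respect to $\le_{\R^2_+}$ subject to $x_1^2-x_2\le0$. The vectors $a_j$ are $(1,0)^\T$, $(0,1)^\T$ and $(0,-1)^\T$. Their sum lies in the span of the only vector $\ell=(1,0)^\T$. So all indices survive, and \eqref{eq:rec} gives $\P_\infty=\R^2_+$. For $t>0$, the point $(-t,t^2)^\T\in\P$ has distance $t$ from $\P_\infty$. Hence the exponent $1/2$ in Theorem~\ref{thm:rec}(b) cannot be improved.

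In particular, this problem is not bounded, although it has a quadratic constraint. So Proposition 5.1(a) in the arXiv version of \cite{KU23} does not hold as stated. The description of $W$ used there omits the condition that the linear part of the Lagrangian lies in the range of its quadratic part. The proof of Theorem~\ref{thm:hard} shows that this condition is what makes self-boundedness hard.
\end{example}

\begin{example}
Let $h_1=2-x_1$ and $h_k=x_{k-1}^2-x_k$ for $k=2,\dots,n$. Assumption~\ref{assm} holds with $\kappa=1$, and the minimum of $x_n$ is $2^{2^{n-1}}$. Consider the test $x_n\le2^e$. In Lemma~\ref{lem:levels}, the constraint $h_n$ receives the level $e$. The vector $\ell_i$ corresponding to $x_{n-1}$ is deleted at level $e/2$, which then becomes the level of $h_{n-1}$, and so on. Up to constant factors, the rescaling is $x_k=2^{\lceil e/2^{n-k}\rceil}z_k$. It turns $h_k\le0$ into $\alpha_kz_{k-1}^2\le z_k$ with $\alpha_k\in\{1,2\}$, however large $e$ is.
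\end{example}

\begin{example}\label{ex:absolute}
Let $f(x)=2^k(x,x^2)^\T$, $\X=\R$ and $C=\R^2_+$, so that $L=O(k)$ and $\P_\infty=\R^2_+$. A finite $(\varepsilon,\delta)$-solution $(\bar\X,\Y)$, as defined in \cite{KU23} following \cite{WURKH23}, satisfies
\[
d^H(\cone\Y\cap B,\ \P_\infty\cap B)\le\delta\qquad\text{and}\qquad\P\subseteq\conv f(\bar\X)+\cone\Y-\varepsilon c/\norm c.
\]
If $\delta\le1/10$, then $w=(s,1)^\T$ lies in $(\cone\Y)^+$ for every $s\in[1,2]$. Minimizing $w^\T y$ over both sides of the inclusion shows that some $x\in\bar\X$ satisfies $2^k(x+s/2)^2\le\sqrt5\,\varepsilon$. Hence $|\bar\X|=\Omega(2^{k/2}\varepsilon^{-1/2})$. Thus no algorithm can meet an absolute tolerance in time polynomial in $L$ and $1/\varepsilon$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{Alsh26} M.~Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324, 2026.
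\bibitem{AUU24} \c{C}.~Ararat, F.~Ulus, and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{BM88} B.~Bank and R.~Mandel. \emph{Parametric Integer Optimization}. Akademie-Verlag, 1988.
\bibitem{BR10} S.~Basu and M.-F.~Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. \emph{J. Symbolic Comput.}, 45, 2010.
\bibitem{BK02} E.~G.~Belousov and D.~Klatte. A Frank--Wolfe type theorem for convex polynomial programs. \emph{Comput. Optim. Appl.}, 22, 2002.
\bibitem{CO95} R.~J.~Caron and W.~T.~Obuchowska. An algorithm to determine boundedness of quadratically constrained convex quadratic programmes. \emph{European J. Oper. Res.}, 80, 1995.
\bibitem{CKS99} F.~Cucker, P.~Koiran, and S.~Smale. A polynomial time algorithm for Diophantine equations in one variable. \emph{J. Symbolic Comput.}, 27, 1999.
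\bibitem{DS19} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. \emph{ACM Trans. Algorithms}, 15, 2019.
\bibitem{DKL26} D.~D\"orfler, R.~K\"ohler, and A.~L\"ohne. A solution concept for convex vector optimization problems based on a user-defined region of interest. arXiv:2603.26305, 2026.
\bibitem{DL23} D.~D\"orfler and A.~L\"ohne. Polyhedral approximation of spectrahedral shadows via homogenization. arXiv:2305.16909, 2023.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HRT23} S.~Helfrich, S.~Ruzika, and C.~Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.
\bibitem{KU23} G.~Kov\'a\v{c}ov\'a and F.~Ulus. Computing the recession cone of a convex upper image via convex projection. arXiv:2304.02081, 2023.
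\bibitem{LRU14} A.~L\"ohne, B.~Rudloff, and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{J. Global Optim.}, 60, 2014.
\bibitem{PY00} C.~H.~Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. 41st FOCS}, 2000.
\bibitem{PT21} G.~Pataki and A.~Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041, 2021.
\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{SSW25} L.~Slot, D.~Steurer, and M.~Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.
\bibitem{TK80} S.~P.~Tarasov and L.~G.~Khachiyan. Bounds of solutions and algorithmic complexity of systems of convex Diophantine inequalities. \emph{Soviet Math. Dokl.}, 22, 1980.
\bibitem{Tucker56} A.~W.~Tucker. Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
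\bibitem{Ulus18} F.~Ulus. Tractability of convex vector optimization problems in the sense of polyhedral approximations. \emph{J. Global Optim.}, 72, 2018.
\bibitem{WURKH23} A.~Wagner, F.~Ulus, B.~Rudloff, G.~Kov\'a\v{c}ov\'a, and N.~Hey. Algorithms to solve unbounded convex vector optimization problems. \emph{SIAM J. Optim.}, 33, 2023.
\end{thebibliography}

\end{document}
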